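# Counting the Regular Stationary Points of Multilevel Polynomial Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many points can satisfy the first-order necessary conditions of a multilevel programming problem. Consider $p\ge2$ levels, $n$ variables in all, polynomial objectives of degree at most $d\ge3$, and no active constraints. Put $\Lambda=1+2^{p-1}(d-2)$. We prove that at most $\Lambda^n$ points, real or complex, are stationary and nondegenerate at every level. For every fixed $p$ and $d$, with a suitable division of the variables among the levels, the number of complex points can reach this bound up to a factor polynomial in $n$. The number of real points can reach $\Lambda^{n/2}$ up to such a factor. Consequently, for rational data and regular solutions, the largest algebraic degree of the optimal value is $\Lambda^n$ up to a polynomial factor. This degree is attained by problems that are strongly convex at every level.

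**Key words.** Multilevel programming, necessary conditions, Lagrange multipliers, value function, algebraic degree, Bézout theorem.

## 1 Introduction

Necessary conditions become a method of solution when they are combined with an existence theorem: one lists the points that satisfy them and keeps the best feasible one. Yezza (Ref. 1) carries this out for bilevel problems by means of the value function, and then states conditions for any number of levels. This raises a basic question. How long is the list, and how does its length depend on the number of levels?

For polynomial data, such counts are known for ordinary nonlinear programs (Ref. 2), semidefinite programs (Ref. 3) and Nash equilibria (Refs. 4–5). The count is called the algebraic degree, since it also gives the degree of the equations that an exact solution satisfies. For two levels, an upper bound follows from Ref. 2 by treating the follower's stationarity equations as constraints.

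With more levels the situation is different. Each level needs multipliers for all the variables and multipliers below it, so the system doubles at each step. This exponential growth, and the high-order derivatives that come with it, are recognized obstacles; see Refs. 6–8. Bézout's theorem applied to the resulting system gives a bound of the form $(d-1)^{2^{p-1}n}$. Quantifier elimination (Ref. 9) also gives bounds that are doubly exponential in $p$. To our knowledge, the true rate of growth was not known for any $p\ge3$.

The main contribution of this paper is to determine that rate for all $p$ and $d$. Let $B_{\mathbb C}(n)$ and $B_{\mathbb R}(n)$ be the largest possible numbers of complex and real points that are stationary and nondegenerate at every level, when no constraint is active. With $\Lambda=1+2^{p-1}(d-2)$ and a constant $C=C(p,d)$, we prove
$$n^{-C}\Lambda^{n}\le B_{\mathbb C}(n)\le\Lambda^n,\qquad n^{-C}\Lambda^{n/2}\le B_{\mathbb R}(n)\le\Lambda^n. \tag{1}$$
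In this sense, a $p$-level problem of degree $d$ has the algebraic complexity of a single-level problem of degree $2+2^{p-1}(d-2)$. For cubic data, the rates per variable at $2,3,4,5$ levels are $3,5,9,17$.

The upper bound comes from a weighting of the multipliers under which the Bézout product telescopes. Most of the work is in the lower bound, because the equations are far from generic and have singular solutions that must not be counted. We count solutions for Gaussian data by an integral formula, as in Refs. 10–11. The determinant in that formula is estimated through a doubly stochastic positive map, an idea that comes from Refs. 12–13. The decisive new step is a combinatorial construction showing that the required stochasticity holds for an explicit choice of the dimensions.

The rest of this section formulates the problem. Section 2 reviews the tools. Section 3 gives the necessary conditions and the upper bound. Section 4 chooses the dimensions, and Section 5 proves the lower bounds. Section 6 treats the convex case and the algebraic degree.

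Throughout, $p\ge2$, $d\ge3$, $q=p-1$ and $N=2^q$, so that $\Lambda=1+(d-2)N$. We number the levels from the bottom: level $q$ is the leader and level $0$ moves last. Level $u$ chooses $x_u\in X_u\subset\mathbb R^{n_u}$, knowing $x_{>u}=(x_{u+1},\dots,x_q)$, and has the objective $F_u(x)$. Starting from $S_{-1}=\prod_uX_u$, define
$$V_u(x_{>u})=\inf\{F_u(x'):x'\in S_{u-1},\ x'_{>u}=x_{>u}\},\qquad S_u=\{x\in S_{u-1}:F_u(x)\le V_u(x_{>u})\}.$$
The solutions of the multilevel programming problem (MLPP) are the points of $S_q$.

**Definition 1.1** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$.

(i) A *program* is a tuple $F=(F_0,\dots,F_q)$ of polynomials on $\mathbb K^n$, where $n=\sum n_u$.

(ii) A point $\bar x$ is a *candidate*, or regular stationary point, if the following construction succeeds for $u=0,\dots,q$. Given the analytic reaction $(x_0,\dots,x_{u-1})=y_{u-1}(x_{\ge u})$ near $\bar x$, which is void for $u=0$, form the *induced objective*
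$$\varphi_u(x_{\ge u})=F_u(y_{u-1}(x_{\ge u}),x_{\ge u}).$$
Require that, at $\bar x$, $\nabla_{x_u}\varphi_u=0$ and $\Sigma_u=\nabla^2_{x_u}\varphi_u$ is invertible. Then solve $\nabla_{x_u}\varphi_u=0$ locally for $x_u$, and substitute into $y_{u-1}$ to obtain $(x_0,\dots,x_u)=y_u(x_{>u})$.

(iii) $B_{\mathbb K}(n)$ is the largest number of candidates of a program of degree at most $d$, over all $n_u\ge1$ with sum $n$.

**Lemma 1.1** Let $\bar x$ be a solution of the (MLPP) that is interior to $\prod X_u$. Suppose that, for $x_{>u}$ near $\bar x_{>u}$, the problem of each level $u$ has a unique solution, continuous in $x_{>u}$. If the Hessians $\Sigma_u$ are invertible, then $\bar x$ is a candidate.

*Proof.* Suppose that the true reaction of the levels below $u$ is $y_{u-1}$ near $\bar x$. By Fermat's rule the choice of level $u$ satisfies $\nabla_{x_u}\varphi_u=0$. By continuity it is the local solution of this equation. Hence the true reaction of levels $0,\dots,u$ is $y_u$. ∎

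**Remark 1.1** We call such a solution *regular*. It belongs to the differentiable case of Ref. 1, since all the $V_u$ are analytic near it. Solutions at corners of a value function are not counted here. Also, the Fritz John form of the value-function conditions holds at every feasible point in this case (Ref. 14), so the count must concern conditions in normal form.

## 2 Review of Some Tools

The facts in this section are standard.

**Lemma 2.1** Give the variables $w_1,\dots,w_M$ positive integer weights $v_i$. Let $f_1,\dots,f_M$ be polynomials of weighted degrees at most $e_i\ge1$. They have at most $\prod e_i/\prod v_i$ common complex zeros with invertible Jacobian.

*Proof.* There are finitely many such zeros. After a translation, which does not increase weighted degrees, none has a zero coordinate. Substitute $w_i=z_i^{v_i}$. Each zero gives $\prod v_i$ nonsingular zeros of a system of ordinary degrees at most $e_i$. Apply Bézout's inequality. ∎

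Put $\kappa=1$ for $\mathbb K=\mathbb R$ and $\kappa=2$ for $\mathbb K=\mathbb C$. Normalize Lebesgue measure on each $\mathbb K^k$ by $\int e^{-\kappa|z|^2/2}dz=1$. Complex Gaussian variables are circularly symmetric. If $Y$ is a centered Gaussian vector and $a$ is fixed, then
$$\mathbb E\,e^{-\kappa|Y+a|^2/2}\le\mathbb E\,e^{-\kappa|Y|^2/2}=\det(I+\operatorname{Cov}Y)^{-\kappa/2}. \tag{2}$$

Fix $r$ and $j$, and let $k\to\infty$. For $z_1,\dots,z_r\in\mathbb K^{k-j}$, let $Z$ be their Gram matrix divided by $k$. The Wishart formula (Ref. 15, Chapter 3) and Stirling's formula give, for $\phi\ge0$,
$$\int\phi(Z)\,dz_1\cdots dz_r=k^{O(1)}e^{\kappa rk/2}\int_{Z\succ0}\phi(Z)(\det Z)^{\kappa(k-j-r+1)/2-1}\,dZ. \tag{3}$$
Here $k^{O(1)}$ lies between $k^{-C}$ and $k^C$ and does not depend on $\phi$.

The *Kostlan form* of degree $d$ is $f(x)=\sum_{|\alpha|=d}\gamma_\alpha x^\alpha/\sqrt{\alpha!}$, with independent standard Gaussian $\gamma_\alpha$. Its covariance is $\langle x,x'\rangle^d/d!$, so it has the same description in every orthonormal coordinate system.

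The next lemma is a crude version of the estimates in Ref. 16.

**Lemma 2.2** Let $A$ be the Hessian of a Kostlan quadratic form in $k$ variables. Uniformly over symmetric matrices $S$, we have $\|(A+S)^{-1}\|\le2k^4$ with probability $1-O(1/k)$.

*Proof.* The $(1,1)$ entry of the inverse is almost surely $1/(A_{11}+c)$, with $c$ independent of $A_{11}$. Its modulus exceeds $k^3$ with probability $O(k^{-3})$. By invariance, the same holds for $z^T(A+S)^{-1}z$ for any real unit vector $z$. Apply this to the vectors $e_i$ and $(e_i+e_j)/\sqrt2$. With the stated probability, all entries of the inverse then have modulus at most $2k^3$. ∎

**Lemma 2.3** Let $T$ be a linear map from a space of tuples $Z=(Z_u)$ of Hermitian matrices to itself. Suppose that it preserves positive semidefiniteness, the identity tuple, and the functional $\sum n_u\operatorname{tr}Z_u$. Then, for $Z\succeq0$,
$$\prod_u\det(I+T_u(Z))^{n_u}\ge\prod_u\det(I+Z_u)^{n_u}.$$

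*Proof.* Write the spectral decomposition as $Z=\sum z_iP_i$. A unit eigenvector $e$ of $T_u(Z)$ has the eigenvalue $\sum_i z_i\langle T_u(P_i)e,e\rangle$, which is a convex combination of the $z_i$. Apply the concavity of $\log(1+z)$, multiply by $n_u$, and sum over orthonormal eigenbases and over $u$. ∎

## 3 Necessary Conditions of Optimality

### 3.1 The Lagrangian

We write the nested Karush–Kuhn–Tucker system in closed form, using Weil's method of nilpotent variables (Ref. 17). Let
$$\mathcal A=\mathbb K[t_0,\dots,t_{q-1}]/(t_0^2,\dots,t_{q-1}^2).$$
For $0\le b<N$, let $\epsilon_i(b)$ be the binary digits of $b$, and put $t^{(b)}=\prod t_i^{\epsilon_i(b)}$. These monomials form a basis of $\mathcal A$. We write $[\,\cdot\,]_b$ for the coefficient of $t^{(b)}$.

Let $I_u$ be the set of multiples of $2^u$ in $[0,N)$, and let $N_u=|I_u|$. Introduce unknowns $x_u^{(b)}\in\mathbb K^{n_u}$ for $b\in I_u$, and set $x_u^{(b)}=0$ for $b\notin I_u$. Denote the vector of all unknowns by $w$, and put
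$$\xi=\sum_bx^{(b)}t^{(b)},\qquad L_u=\sum_{v\le u}[F_v(\xi)]_{2^u-2^v},\qquad L=L_q.$$
The point is $x=x^{(0)}$, and the other $x^{(b)}$ are multipliers. The function $L_u$ depends only on $x_{>u}$ and on
$$w_u=(x_v^{(b)}:v\le u,\ b\in I_v,\ b<2^u).$$
Put $H_u=\nabla^2_{w_u}L_u$ and $H=H_q$. We call $w$ *regular* if all the $H_u$ are invertible. Empty blocks are allowed in auxiliary constructions, and an empty matrix counts as invertible.

**Lemma 3.1** The map $w\mapsto x^{(0)}$ is a bijection from the regular solutions of $\nabla L=0$ onto the candidates.

*Proof.* Write $w_{u+1}=(x_{u+1},w_u,\lambda)$, where $\lambda$ is obtained from $w_u$ by adding $2^u$ to every upper index. Since $t_u^2=0$,
$$L_{u+1}=F_{u+1}(x)+\lambda^T\nabla_{w_u}L_u,\qquad 
H_{u+1}=\begin{pmatrix}*&*\\ *&J_u\end{pmatrix},\qquad J_u=\begin{pmatrix}*&H_u\\H_u&0\end{pmatrix}. \tag{4}$$

We prove the following by induction. Definition 1.1(ii) holds at $\bar x$ up to level $u$ if and only if $\bar x$ has a completion $w_u$ with $\nabla_{w_u}L_u=0$ and $H_0,\dots,H_u$ invertible. This completion is unique, and the local solution $w_u(x_{>u})$ of the equation has $y_u$ as its $x^{(0)}$-part.

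For $u=0$ this is the definition. Assume it for $u$. Stationarity of $L_{u+1}$ in $(w_u,\lambda)$ means
$$\nabla_{w_u}L_u=0,\qquad\lambda=-H_u^{-1}\nabla_{w_u}F_{u+1}.$$
These equations determine $(w_u,\lambda)$ as a function of $x_{>u}$, and along this function $L_{u+1}=\varphi_{u+1}$. Hence $\nabla_{x_{u+1}}L_{u+1}=\nabla_{x_{u+1}}\varphi_{u+1}$ there, and $\Sigma_{u+1}$ is the Schur complement of the invertible block $J_u$ in $H_{u+1}$. The assertion for $u+1$ follows. ∎

### 3.2 Upper Bound

**Theorem 3.1** A program of degree at most $d$ in $n$ variables has at most $\Lambda^n$ candidates.

*Proof.* Give every coordinate of $x_u^{(b)}$ the weight $1+(d-2)b$. A monomial of $L$ has at most $d$ factors, and their upper indices add up to at most $N-1$. So $L$ has weighted degree at most $2+(d-2)N$. Its derivative in a coordinate of $x_u^{(b)}$ has weighted degree at most $1+(d-2)(N-b)$.

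As $b$ runs through $I_u$, the number $N-b$ runs through $2^u,2\cdot2^u,\dots,N$. Therefore
$$\prod_{b\in I_u}\frac{1+(d-2)(N-b)}{1+(d-2)b}=1+(d-2)N=\Lambda. \tag{5}$$
Each of the $n$ original variables contributes one such product. Apply Lemmas 2.1 and 3.1. ∎

**Example 3.1** For three levels,
$$L=F_2(x)+DF_1(x)x^{(2)}+DF_0(x)x^{(3)}+D^2F_0(x)(x^{(1)},x^{(2)}).$$
For cubic data, $x,x^{(1)},x^{(2)},x^{(3)}$ have weights $1,2,3,4$, and the corresponding equations have weights $5,4,3,2$. A variable of level $2$, $1$ or $0$ contributes $\frac51$, $\frac{5\cdot3}{1\cdot3}$ or $\frac{5\cdot4\cdot3\cdot2}{1\cdot2\cdot3\cdot4}$, respectively. There are at most $5^n$ candidates.

**Remark 3.1** The theorem also applies to a given set of $k$ active constraints of degree at most $d-1$. Add each constraint, times a multiplier, to the objective of its level, and treat the multiplier as a variable of that level. This gives at most $\Lambda^{n+k}$ stationary points whose Karush–Kuhn–Tucker matrices are invertible at every level. We do not claim that this constrained bound is sharp.

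### 3.3 Perturbed Conditions

For the lower bound, we show that the right-hand side of $\nabla L=0$ can be perturbed at the cost of $N-1$ additional variables.

**Lemma 3.2** For every program of degree at most $d$ in $n$ variables and every vector $\zeta$, the equation $\nabla L=\zeta$ has at most $B_{\mathbb K}(n+N-1)$ regular solutions over $\mathbb K$.

*Proof.* We begin with a persistence principle. Let $G(z)$ be a program with a regular critical point $\eta$, regarded as a vector over $\mathcal A$. Let $P(z,x)$ be another program, and let $w$ be a regular critical point of $L^P(\eta,\cdot)$. Then, for small $\varepsilon\ne0$, the program $G+\varepsilon P$ has a regular critical point near $(\eta,w)$.

Indeed, its equations are
$$\nabla_\eta L^G+\varepsilon\nabla_\eta L^P=0,\qquad\nabla_wL^P=0.$$
Their Jacobian at $\varepsilon=0$ is block triangular and invertible. The same is true of each $H_u$ after its $w_u$-rows are divided by $\varepsilon$.

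For $0\le i<q$, place a scalar variable $z_{2^i}$ at level $i$. Give it the term $z_{2^i}^2/2$ in $G_i$ and the term $-z_{2^i}$ in $G_{i+1}$. Its contribution to $L^G$ is
$$\big[\tfrac12\eta_{2^i}^2-t_i\eta_{2^i}\big]_{N-2^i},$$
where $\eta_{2^i}$ ranges over the subalgebra generated by $t_i,\dots,t_{q-1}$. The top coefficient of a product is a nondegenerate pairing on any subalgebra generated by some of the $t_j$. Hence $\eta_{2^i}=t_i$ is a regular critical point.

Next take, in increasing order, each $b\in[1,N)$ that is not a power of two. Write $t^{(b)}=t^{(b')}t^{(b'')}$ with $0<b',b''<b$. Adjoin a variable $z_b$ at level $0$, with $P_0=z_b^2/2-z_bz_{b'}z_{b''}$ and the other $P_u$ zero. The regular critical point in the new unknowns is $\eta_b=\eta_{b'}\eta_{b''}$.

Repeated use of persistence gives a real program $G$ of degree at most three, with a regular critical point at which every $\eta_b$ is as close to $t^{(b)}$ as we wish. In particular, we may assume that $1,\eta_1,\dots,\eta_{N-1}$ is a basis of $\mathcal A$.

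By the same pairing, there are $a_b\in\mathbb K^n$ such that
$$\zeta^Tw=\Big[\big(a_0+\textstyle\sum_{b\ge1}\eta_ba_b\big)^T\xi\Big]_{N-1}\quad\text{for all }w.$$
Take $P_0=F_0-(a_0+\sum z_ba_b)^Tx$ and $P_u=F_u$ for $u\ge1$. Then $L^P(\eta,w)=L(w)-\zeta^Tw$. The finitely many regular solutions of $\nabla L=\zeta$ persist for a common small $\varepsilon$, and Lemma 3.1 turns them into distinct candidates. ∎

## 4 Choice of the Dimensions

Put $\theta=1/(d-2)\in(0,1]$. For $0\le u\le q$, let $\pi_u$ be the harmonic mean of the numbers $a+\theta$, where $a$ runs over the odd multiples of $2^u$ in $[1,N]$. The dimensions $n_u$ will be proportional to the rational numbers
$$\nu_0=\pi_0,\qquad\nu_u=\pi_u-\pi_{u-1}.$$

**Lemma 4.1** All the $\nu_u$ are positive. For $u\le q-1$,
$$\nu_1+\dots+\nu_u\le\chi\,u\,\nu_0,\qquad\text{where }\chi=0.35\,(1+2/N).$$

*Proof.* We have $\pi_q=N+\theta$ and $\pi_{q-1}=N/2+\theta$. For $u\le q-2$, the odd multiples of $2^u$ are the numbers $a\pm2^u$, with $a$ an odd multiple of $2^{u+1}$. With $k_a=(a+\theta)/2^u$, this gives
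$$0<\frac N{\pi_u}-\frac N{\pi_{u+1}}=\sum_a\frac4{k_a(k_a^2-1)}\le\sum_{k=2,6,10,\dots}\frac4{k(k^2-1)}=\log2<0.7.$$
Thus the $\pi_u$ increase, and $\pi_u-\pi_0\le0.7\,u\,\pi_0\pi_u/N$ for $u\le q-1$. Finally, $\pi_u\le N/2+1$ in that range. ∎

For $0\le b\le N$, let $m_b$ be the sum of the $\nu_u$ for which $2^u$ divides $b$. Note that $m_{N-b}=m_b$. For $0\le b,c<N$, define
$$\alpha_c=\frac{m_{c+1}}{c+1+\theta},\qquad\beta_b=\frac{m_b}{b+\theta}.$$
These numbers satisfy
$$\sum_c\alpha_c\epsilon_i(c)=\sum_b\beta_b\epsilon_i(b)\quad(0\le i<q),\qquad(d-1)\sum_c\alpha_c=\sum_b\beta_b. \tag{6}$$

To check the first identity, write the difference of its two sides as
$$\sum_{a=1}^N\frac{m_a}{a+\theta}\,\big(\epsilon_i(a)-\epsilon_i(a-1)\big).$$
On the odd multiples of each $2^u$, the second factor is constant and the first has mean one. So the first factor can be replaced by $1$, and the sum telescopes to zero. In particular $\sum c\alpha_c=\sum b\beta_b$. The second identity now follows from $\sum(c+1+\theta)\alpha_c=\sum(b+\theta)\beta_b$ and $1+\theta=(d-1)\theta$.

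A *splitting* of $c$ is a pair $(a,b)$ with $t^{(a)}t^{(b)}=t^{(c)}$. In other words, $a+b=c$ without binary carries.

**Lemma 4.2** The splittings can be given nonnegative weights such that:

(i) the splittings of each $c$ have total weight $\alpha_c$;

(ii) each $b\ge1$ occurs as a member of a splitting with total weight $\beta_b$;

(iii) if $2^s\le c<2^{s+1}$ with $1\le s<q$, then both $(c,0)$ and $(2^s,c-2^s)$ have positive weight.

*Proof.* Call a function on the integers of $[0,2^k)$ *symmetric* if it is invariant under $j\mapsto2^k-1-j$. Such functions are extended by zero outside their intervals.

*Step 1. Reflection.* Fix $u<q$, put $\vartheta=\theta/2^u$, and let
$$\rho_u(j)=\frac1{2^uj+\theta}-\frac1{2^u(j+1)+\theta}=\frac{2^{-u}}{(j+\vartheta)(j+1+\vartheta)}.$$
We construct positive symmetric functions $\psi_{u,k}$ on $[0,2^k)$, for $1\le k\le q-u$, such that
$$\sum_k\psi_{u,k}(j)=\rho_u(j)\quad(1\le j<2^{q-u}),\qquad\max_j\psi_{u,k}(j)\le2^{-k/2}\sum_j\psi_{u,k}(j). \tag{7}$$

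Start with $f_{q-u}=\rho_u$. Given $f_k$ on $[1,2^k)$, put $K=2^{k-1}$. Let $\psi_{u,k}$ equal $f_k$ on $[K,2K)$, and extend it symmetrically. Then put
$$f_{k-1}(j)=f_k(j)-f_k(2K-1-j)\qquad(1\le j<K).$$
By downward induction, $f_k$ is positive and strictly decreasing, while $\rho_u-f_k$ is nonnegative and nondecreasing. The first part of (7) holds by construction.

The monotonicity of $\rho_u-f_{k+1}$ gives $f_k(j)\ge\rho_u(j)-\rho_u(4K-1-j)$ on $[K,2K)$. For $k=q-u$ this inequality is immediate. Summing it, we obtain
$$\sum_j\psi_{u,k}(j)\ge\frac{2^{-u}\,4K^2}{(K+\vartheta)(2K+\vartheta)(3K+\vartheta)}.$$
Since $\max\psi_{u,k}\le\rho_u(K)$, the ratio of the maximum to the sum is at most
$$\frac{(2K+\vartheta)(3K+\vartheta)}{4K^2(K+1+\vartheta)}\le\frac{3(K+1)}{2K(K+2)}.$$
This is at most $2^{-k/2}$ for $k\ge3$. For $k=1,2$, the ratio is at most $1/2$ by symmetry. This proves (7).

*Step 2. Probability distributions.* Write $c=2^uj_u(c)+r_u(c)$ with $0\le r_u(c)<2^u$. Let $\Phi_0$ be the unit mass at $0$. For $1\le u\le q$, put
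$$\Psi_u(c)=\sum_{v<u}\nu_v\,\psi_{v,u-v}(j_v(c))\,\Phi_v(r_v(c)),$$
and let $\Phi_u$ be $\Psi_u$ normalized to have sum one. By induction and (7), $\Phi_u$ is positive and symmetric on $[0,2^u)$, and
$$\max\Phi_u\le2^{-u/2}. \tag{8}$$
For $1\le c<N$, define
$$E(c)=\sum_{u\ge0:\ 2^u\le c}\nu_u\,\rho_u(j_u(c))\,\Phi_u(r_u(c)).$$
In $\sum_u\Psi_u(c)$, the terms with $j_v(c)\ge1$ add up to $E(c)$, by (7). The terms with $j_v(c)=0$ are constant multiples of $\Phi_v(c)$. Therefore $E$ is a linear combination of $\Phi_1,\dots,\Phi_q$ on $[1,N)$.

*Step 3. The weights.* For each $u\ge1$, $b\in I_u$ and $0\le r<2^u$, make the following assignments, adding weights when splittings coincide.

(a) Give the splitting $(b+r,\,2^u-1-r)$ the weight $\nu_u\Phi_u(r)/(b+2^u+\theta)$.

(b) If $b\ne0$, give the splitting $(b,r)$ the weight $\nu_u\Phi_u(r)/(b+\theta)$.

Rule (b) gives the splittings of $c$ the total weight
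$$\ell(c)=\sum_{u\ge1:\ 2^u\le c}\frac{\nu_u\Phi_u(r_u(c))}{2^uj_u(c)+\theta}.$$

(c) Finally, give each $(c,0)$ the additional weight $\nu_0/(c+1+\theta)-\ell(c)$.

Property (i) follows directly. To prove (ii), fix $c\ge1$ and count its occurrences. As a first member in (b), it has weight $\beta_c-\nu_0/(c+\theta)$. Adding its weight in (c), and its weight as a first member in (a) with $b\ne0$, we get $\beta_c-E(c)$. By symmetry, the remaining occurrences contribute a fixed linear combination of the $\Phi_u(c)$.

By Step 2, the total weight of $c$ is therefore $\beta_c+\sum_{u=1}^q\delta_u\Phi_u(c)$ for some constants $\delta_u$. Splittings preserve binary digits. So (i), (6) and symmetry give
$$0=\sum_u\delta_u\sum_c\epsilon_i(c)\Phi_u(c)=\frac12\sum_{u>i}\delta_u\qquad(0\le i<q).$$
All the $\delta_u$ vanish, and (ii) holds.

*Step 4. Positivity.* It remains to show that the weights in (c) are positive, since (iii) then follows from (c) and from (b) with $u=s$. We have $\ell(0)=\ell(1)=0$. For $2^s\le c<2^{s+1}$ with $s\ge1$, inequality (8) gives
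$$(c+1+\theta)\,\ell(c)\le\sum_{u=1}^s\nu_u\omega_u,\qquad\omega_u=2^{-u/2}(1+2^{u-s}).$$
The $\omega_u$ decrease for $1\le u\le s$. By Lemma 4.1 and summation by parts, the right-hand side is at most $\chi\nu_0\sum_{u\le s}\omega_u$. With $y=2^{-s/2}$,
$$\sum_{u=1}^s\omega_u=1+\sqrt2+y-(2+\sqrt2)y^2<2.5.$$
This sum is less than $1.42$ for $s=1$, and less than $2.07$ for $s=2$. Since $s<q$, the product $\chi\sum\omega_u$ is at most

- $0.525\times1.42$ for $q=2$,
- $0.4375\times2.07$ for $q=3$,
- $0.39375\times2.5$ for $q\ge4$.

Each of these is less than $1$. ∎

For $Q=\sum Q_bt^{(b)}$ with positive coefficients, define the positive numbers
$$g_c=\frac{[Q^{d-1}]_c}{(d-1)!},\qquad h_c=\frac{[Q^{d-2}]_c}{(d-2)!}.$$

**Proposition 4.1** There are $Q_b>0$ such that
$$\sum_c\alpha_c\,\frac{Q_b}{g_c}\,\frac{\partial g_c}{\partial Q_b}=\beta_b\qquad(0\le b<N). \tag{9}$$

*Proof.* With $Q_b=e^{z_b}$, equation (9) says that $z$ is a critical point of
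$$\Gamma(z)=\sum_c\alpha_c\log g_c-\sum_b\beta_bz_b.$$
By (6), $\Gamma$ is unchanged when a constant or a multiple of $\epsilon_i$ is added to $z$. It therefore suffices to find a minimizer on the complementary subspace $z_0=z_1=z_2=z_4=\dots=0$.

On that subspace, $\log g_c\ge\hat z_c-\log(d-1)!$, where $\hat z_c$ is the maximum of $z_a+z_b$ over the splittings of $c$. By Lemma 4.2(i) and (ii), $\Gamma$ is at least a constant plus the weighted sum of the nonnegative numbers $\hat z_c-z_a-z_b$. By (iii), for some $\delta>0$,
$$\Gamma(z)\ge\delta\sum_{s=1}^{q-1}\ \sum_{2^s\le c<2^{s+1}}|z_c-z_{c-2^s}|-C.$$
The double sum is a norm on the subspace, so the minimum is attained. ∎

**Example 4.1** For two levels, the follower and the leader receive variables in the ratio $(d-1):(d-2)$. For three levels and cubic data, $\nu_0:\nu_1:\nu_2=8:1:6$. In that case $3\alpha=(4,3,2,3)$ and $3\beta=(15,4,3,2)$, and (9) is solved by $(Q_0,Q_1,Q_2,Q_3)=(1,1,1,2)$.

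## 5 Sharpness of the Bound

We can now prove the lower bounds in (1).

**Theorem 5.1** For all $p\ge2$ and $d\ge3$, there is a constant $C$ such that, for every $n\ge p$,
$$B_{\mathbb C}(n)\ge n^{-C}\Lambda^n,\qquad B_{\mathbb R}(n)\ge n^{-C}\Lambda^{n/2}.$$

*Proof.* Giving the leader a new variable $z$ and the additional term $z^2/2$ shows that $B_{\mathbb K}$ is nondecreasing. Also $B_{\mathbb K}(p)\ge1$. So it suffices to prove
$$B_{\mathbb K}(n+N-1)\ge n^{-C}\Lambda^{\kappa n/2}$$
for all large $n$ in an arithmetic progression.

Take $n_u=\tau\nu_u$, where $\tau$ is a large multiple of a common denominator of the $\nu_u$. Replace $m_b$ by $\tau m_b$, which leaves (9) valid with the same $Q$. Now $m_b$ is the number of unknowns with upper index $b$. The total number of unknowns is $M=\sum m_b=\sum N_un_u=O(n)$. All constants below depend only on $p$ and $d$.

Put $h(a,b)=h_{N-1-a-b}$ if $t^{(a)}t^{(b)}\ne0$, and $h(a,b)=0$ otherwise. Then $h(a,b)=\partial g_{N-1-a}/\partial Q_b$. Define
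$$r_a=\frac1{(N-a+\theta)\,g_{N-1-a}},\qquad s_b=\frac{(b+\theta)Q_b}{m_b}.$$
Euler's identity gives $\sum_b(b+\theta)Q_b\,\partial g_c/\partial Q_b=(c+1+\theta)g_c$. This and (9) yield, respectively,
$$\sum_br_a\,h(a,b)\,s_bm_b=1,\qquad\sum_am_ar_a\,h(a,b)\,s_b=1. \tag{10}$$

*Step 1. An integral formula.* Let $f$ be a Kostlan form of degree $d$ on $\mathbb K^n$. Let $A_u$ be the Hessians of Kostlan quadratic forms on $\mathbb K^{n_u}$, with all these objects independent. Take
$$F_0=f+\tfrac12n^{-4}x_0^TA_0x_0,\qquad F_u=\tfrac12n^{-4}x_u^TA_ux_u\quad(u\ge1).$$
Write $\mathcal L(w)=[f(\xi)]_{N-1}$ for the contribution of $f$ to $L$.

Average Lemma 3.2 over $\zeta$ with the probability density $n^{\kappa M}e^{-\kappa n^2|\zeta|^2/2}$. The change of variables formula gives
$$B_{\mathbb K}(n+N-1)\ge\int\mathbb E\Big[\mathbf 1_{\{w\text{ regular}\}}\,|\det H|^\kappa\,n^{\kappa M}e^{-\kappa n^2|\nabla L|^2/2}\Big]\,dw. \tag{11}$$

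We restrict the integral to the set $W$ on which, for each $u$, the Gram matrix of $(x_u^{(b)})_{b\in I_u}$ is entrywise within $1/n$ of $\operatorname{diag}(Q_bn_u/m_b)$. On $W$, the vector $w$ is bounded and the Gram matrix of the $x^{(b)}$ is $\operatorname{diag}(Q_b)+O(1/n)$. By (3),
$$\operatorname{vol}W\ge n^{-C}\prod_b\Big(\frac{eQ_b}{m_b}\Big)^{\kappa m_b/2}. \tag{12}$$
From now on $w\in W$ is fixed, and all estimates are uniform in $w$.

*Step 2. The gradient.* Let $U_u$ be the span of the $x_u^{(b)}$, which has dimension $N_u$, and let $U=\bigoplus U_u$. In each level, use orthonormal coordinates adapted to $U_u\oplus U_u^\perp$. The derivative of $\mathcal L$ in the $i$th coordinate of $x^{(b)}$ is $[\partial_if(\xi)]_{N-1-b}$.

If this coordinate belongs to $U^\perp$, the restriction of $\partial_if$ to $U$ is a Kostlan form of degree $d-1$. The variance of $[\partial_if(\xi)]_c$ is then a fixed polynomial in the Gram entries of the $x^{(b)}$, with value $g_c$ at $\operatorname{diag}(Q_b)$. So this variance is $g_c+O(1/n)$. The other $O(1)$ components of $\nabla\mathcal L$ have bounded variance. By (2) and Hadamard's inequality,
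$$n^{\kappa M}\,\mathbb E\,e^{-\kappa(n^2+n)|\nabla\mathcal L|^2/2}\ge C^{-1}\prod_bg_{N-1-b}^{-\kappa m_b/2}. \tag{13}$$

Let $\mathbb P_w$ be the probability measure whose density, relative to the original one, is proportional to the exponential in (13). Under $\mathbb P_w$, the form $f$ is still centered Gaussian, with no larger covariance. The density involves only the coefficients of monomials of degree at most one in $U^\perp$. Hence the other coefficients and the $A_u$ keep their laws and their independence.

*Step 3. A good event.* Let $\mathcal G$ be the event that, for all $u$,
$$\|A_u\|\le n^2,\qquad\|H_u\|\le n^2,\qquad\|H_u^{-1}\|\le n^{C}.$$
We claim that $\mathbb P_w(\mathcal G)\ge1/2$ for a suitable $C$ and large $n$.

The matrices $A_u$ and $H_u$ have $O(n^2)$ centered entries of bounded variance. The first two bounds therefore hold with probability $1-o(1)$, by Markov's inequality.

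For the third bound we use induction on $u$. The matrix $A_u$ enters $H_u$ only as the summand $n^{-4}A_u$ of its $(x_u,x_u)$ block, and it does not enter $H_0,\dots,H_{u-1}$. Lemma 2.2 bounds $H_0^{-1}$. By (4), a polynomial bound for $H_u^{-1}$ gives one for $J_u^{-1}$. The Schur complement of $J_u$ is $n^{-4}A_{u+1}$ plus a symmetric matrix independent of $A_{u+1}$. Lemma 2.2 bounds its inverse with probability $1-O(1/n)$, and block inversion then bounds $H_{u+1}^{-1}$. This proves the claim.

On $\mathcal G$, the point $w$ is regular and $|\nabla L-\nabla\mathcal L|=O(n^{-2})$. Consequently,
$$n^2|\nabla L|^2\le(n^2+n)|\nabla\mathcal L|^2+O(1). \tag{14}$$

*Step 4. The determinant.* Obtain $\widetilde H$ from $H$ by multiplying the rows with upper index $a$ by $\sqrt{r_a}$, and the columns with upper index $b$ by $\sqrt{s_b}$. We shall prove
$$\mathbb E_w\big[\mathbf 1_{\mathcal G}|\det\widetilde H|^{-\kappa}\big]\le n^Ce^{\kappa M/2}. \tag{15}$$

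We have $|\det\widetilde H|^{-\kappa}=\int e^{-\kappa|\widetilde Hv|^2/2}dv$. By Markov's inequality, at least half of this integral comes from the set $|\widetilde Hv|^2\le2M$. On $\mathcal G$, that set lies in a ball of radius $n^C$. The left-hand side of (15) is thus at most
$$2\int_{|v|\le n^C}\mathbb E_w\,e^{-\kappa|\widetilde Hv|^2/2}\,dv. \tag{16}$$

Fix $v=(v_u^{(b)})$ in this ball. Let $z_u^{(b)}$ be the projection of $v_u^{(b)}$ on $U_u^\perp$. Let $Z_u$ be the Gram matrix of $(z_u^{(b)})_{b\in I_u}$ divided by $n_u$. Padding with zeros, put $Y=\sum n_uZ_u$, which is the Gram matrix of the vectors $z^{(b)}$.

Let $E_c$ be the $N\times N$ matrix whose $(a,b)$ entry is $\sqrt{r_as_b}$ if $t^{(a)}t^{(b)}t^{(c)}=t^{(N-1)}$, and zero otherwise. Define $T_u(Z)$ to be the principal submatrix, indexed by $I_u$, of
$$\sum_ch_cE_cYE_c^T.$$
Each $E_c$ has at most one nonzero entry in each row and each column. When all $Z_u=I$, we have $Y=\operatorname{diag}(m_b)$. The two identities (10) therefore say that $T$ preserves the identity and the functional $\sum n_u\operatorname{tr}Z_u$. So Lemma 2.3 applies to $T$.

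Let $G_c$ be the bilinear form $[D^2f(\xi)]_c$ restricted to $U^\perp$. These forms involve only coefficients of degree exactly two in $U^\perp$, so their law is the same under $\mathbb P_w$. From the definition of $f$,
$$\mathbb E_w\,G_c(y,z)\overline{G_{c'}(y',z')}=\sigma_{cc'}\big(\langle y,y'\rangle\langle z,z'\rangle+\langle y,z'\rangle\langle z,y'\rangle\big). \tag{17}$$
Here $\sigma$ is the covariance matrix of the coefficients of a Kostlan form of degree $d-2$ evaluated at $\xi$. As in Step 2,
$$\sigma=\operatorname{diag}(h_c)+O(1/n)\succeq(1-C/n)\operatorname{diag}(h_c).$$

In each $\mathbb K^{n_u}$, choose $n_u-2N_u$ orthonormal vectors $y$ that are orthogonal to $U_u$ and to all the $z_u^{(b)}$. For each of them, consider the vector $\big(y^T(\widetilde Hv)_u^{(a)}\big)_{a\in I_u}$. By Bessel's inequality, the squared norms of these vectors add up to at most $|\widetilde Hv|^2$. Up to summands that are jointly independent of the $G_c$, these vectors are
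$$\Big(\sum_{b,c}(E_c)_{ab}\,G_c(y,z^{(b)})\Big)_{a\in I_u}.$$
By (17), the displayed Gaussian vectors are independent for different $y$. Each has covariance at least $(1-C/n)T_u(Z)$.

Condition on the other summands and apply (2). Since $\|Z\|\le n^C$ and $(1-C/n)^{-M}=O(1)$, Lemma 2.3 gives
$$\mathbb E_w\,e^{-\kappa|\widetilde Hv|^2/2}\le n^C\prod_u\det(I+T_u(Z))^{-\kappa n_u/2}\le n^C\prod_u\det(I+Z_u)^{-\kappa n_u/2}.$$

Insert this into (16). The $O(1)$ coordinates of $v$ along $U$ contribute a factor at most $n^C$. For the other coordinates, use (3) with $k=n_u$ and $j=r=N_u$. For large $n$, the resulting power of $\det Z_u$ lies between $0$ and $\kappa n_u/2$, so it is absorbed by $\det(I+Z_u)^{-\kappa n_u/2}$. The $Z_u$ range over a set of volume at most $n^C$. What remains is the factor $\prod_ue^{\kappa N_un_u/2}=e^{\kappa M/2}$, and (15) follows.

*Step 5. Conclusion.* By (15), Step 3 and the Cauchy–Schwarz inequality,
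$$\mathbb E_w\big[\mathbf 1_{\mathcal G}|\det H|^\kappa\big]\ge n^{-C}\prod_b(e\,r_bs_b)^{-\kappa m_b/2}.$$
Combining this with (11)–(14), we obtain
$$B_{\mathbb K}(n+N-1)\ge n^{-C}\prod_b\Big(\frac{Q_b}{m_b\,g_{N-1-b}\,r_bs_b}\Big)^{\kappa m_b/2}=n^{-C}\prod_b\Big(\frac{N-b+\theta}{b+\theta}\Big)^{\kappa m_b/2}.$$
By (5), the last product is $\Lambda^{\kappa n/2}$. ∎

**Remark 5.1** The theorem concerns fixed $p$ and $d$ as $n$ grows. Up to a bounded number of additional variables, the dimensions are proportional to the $\nu_u$. The real candidates obtained may be saddle points of the induced objectives. We leave open the exact real growth rate, which lies between $\sqrt\Lambda$ and $\Lambda$.

## 6 Convex Case and Algebraic Degree

When every induced objective is strongly convex, there is only one solution to find. The complex candidates still determine the degree of the equation that its value satisfies.

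**Theorem 6.1** Let $n\ge p$.

(i) For rational data of degree at most $d$, the coordinates of any regular solution of the (MLPP) generate a number field of degree at most $B_{\mathbb C}(n)\le\Lambda^n$.

(ii) There is an (MLPP) in $n$ variables, with rational data of degree at most $d$ and with closed unit balls as the sets $X_u$, that has the following properties. For every choice of the preceding variables, each induced objective is strongly convex on $X_u$ and has an interior minimizer. The value functions are analytic. The optimal value has degree exactly $B_{\mathbb C}(n)\ge n^{-C}\Lambda^n$ over $\mathbb Q$.

*Proof.* (i) By Lemma 3.1, the finite set of candidates is invariant under all automorphisms of $\mathbb C$. Apply Lemma 1.1 and Theorem 3.1.

(ii) Fix dimensions for which some complex program has $B=B_{\mathbb C}(n)$ candidates. Let $\mathcal P$ be the affine space of programs with these dimensions. Let $\mathcal I$ be the variety of pairs $(F,w)$ such that $w$ is a regular critical point of $L$. It is defined over $\mathbb Q$, and the projection $\mathcal I\to\mathcal P$ is locally biholomorphic.

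We first show that $\mathcal I$ is irreducible. Given any $(F,x)$, subtract from $F_0,F_1,\dots,F_q$ in turn the linear form in $x_u$ that makes $\nabla_{x_u}\varphi_u$ vanish at $x$. By the proof of Lemma 3.1, these forms and the multipliers are rational functions of $(F,x)$. They are defined on the Zariski open set where all the successive Hessians are invertible. The construction maps this irreducible set onto $\mathcal I$, because it leaves $F$ unchanged when $x$ is already a candidate.

All programs near one with $B$ candidates have exactly $B$ candidates, by the implicit function theorem and maximality. So the projection has degree $B$.

Consider the function $V=F_q(x)$ on $\mathcal I$. By (4), it equals $L$ there. Along any local branch, its gradient with respect to the linear coefficients of $F_q$ is therefore $x$. Distinct branches thus give distinct functions $V$, and the minimal polynomial of $V$ over $\mathbb Q(\mathcal P)$ has degree $B$.

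Next consider real programs close to $F_u^\circ=|x_u|^2/2$. By induction on $u$, the implicit function theorem and compactness show that the reactions are analytic in the data and in the preceding variables, on a neighborhood of $\{F^\circ\}$ times the product of the balls. The reactions vanish at $F^\circ$. Hence, for data in a sufficiently small neighborhood of $F^\circ$, each $\varphi_u$ is $C^2$-close to $|x_u|^2/2$. All the asserted convexity and analyticity properties hold in this neighborhood, and the unique solution is a candidate.

Finally, we use Hilbert's irreducibility theorem in the following form (Ref. 18, Chapter 9). If a polynomial in one variable is irreducible over $\mathbb Q(a_1,\dots,a_k)$, then the rational points $a$ at which it is defined, keeps its degree and stays irreducible are dense in $\mathbb R^k$. Apply this to the minimal polynomial of $V$, and choose such a point in the neighborhood just constructed. ∎
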